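# A Sharp Limit on Computing the Minimax Regret of Logistic Regression with Categorical Feature Values

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider fixed-design logistic regression with a fixed number $m\ge2$ of labels, unrestricted weights, and $T$ rounds that use $N$ distinct feature vectors spanning $\mathbf R^d$. For bounded $d$, Jacquet, Shamir and Szpankowski expanded the maximal minimax regret up to an explicit constant $C_d$, and asked for precise asymptotics in other ranges of $d$, $N$ and $T$. We determine how precise an efficiently computable answer can be when $d$ is part of the input. For rational features, both the regret and $C_d$ can be computed in polynomial time with additive error

$$\frac{(m-1)d}{4}\log\frac Nd+O(d).$$

Unless $\mathrm P=\mathrm{NP}$, the coefficient $1/4$ cannot be lowered, even for features in $\{0,1\}$ and even if every round is repeated arbitrarily often. The proof combines a deletion–contraction inequality for Shtarkov sums with a design in which frequently repeated features force the weights to act as a network of switches.

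## 1. Introduction

In online logistic regression a learner announces, in each of $T$ rounds, a distribution for the next label and pays the logarithmic loss. Its regret is the amount by which its total loss exceeds that of the best fixed weights. When the features are known in advance, the least regret that can be guaranteed for all label sequences is the *maximal minimax regret* $r^*$. By Shtarkov (1987), it is the logarithm of a sum with exponentially many terms. The same number serves as the complexity penalty in minimum description length model selection, so one wants a formula for it that can be evaluated.

Jacquet, Shamir and Szpankowski (2021) gave such a formula for categorical features. With $m$ labels, $N$ distinct feature vectors, bounded dimension $d$ and $D=(m-1)d$ parameters, it reads

$$r^*=\frac D2\log\frac T{2\pi}+C_d+O(N/\sqrt T), \tag{1}$$

where $C_d$ is the logarithm of a $D$-dimensional integral. For binary labels and large $d$ they suggested the leading term $\frac d2\log(T/d)$, and they left precise asymptotics beyond bounded $d$ as an open problem.

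In this paper we ask how accurate a formula can be if it must hold for all $d,N,T$ and be computable in polynomial time. Theorem 1 places $r^*$ in a computable interval of length $\frac D2\log(N/d)+O(d)$. Theorem 2, our main result, constructs designs with binary features for which $r^*$ is close to one end of this interval, and for which it is NP-hard to decide which end. Hence, unless $\mathrm P=\mathrm{NP}$, the optimal error is

$$\Big(\frac14+o(1)\Big)D\log\frac Nd\qquad\text{as }N/d\to\infty .$$

In contrast with the remainder in (1), this error does not decrease with $T$. The same threshold therefore applies to the constant $C_d$.

We close this section with earlier work. Regret bounds for bounded weights appear in Kakade and Ng (2005), Foster et al. (2018) and Shamir (2020). For binary labels and unrestricted weights, Qian et al. (2024) proved $r^*=O(d\log T)$. Drmota et al. (2026a,b) described the passage from $\frac d2\log T$ to about $d\log T$ as the weights grow. Chardon et al. (2026) bounded the Shtarkov sum by $\sum_{k\le d}\binom Tk$ and showed that the leading term $d\log(T/d)$ is attained. These results concern worst-case or random designs, whereas our question is about a given design.

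The closest work is Dowty (2014, Theorem 13). For binary labels he bounded the Fisher volume between $\pi^db/\binom Td^{1/2}$ and $\pi^db$, where $b$ counts the nonsingular $d\times d$ submatrices of the design matrix. Theorem 1 is a finite-sample analogue for the regret itself, with $N$ in place of $T$. It uses an entropy program of the kind that Anari et al. (2018) used to count matroid bases, and the rescaling of Barthe (1998) and Forster (2002). Each layer of our switching network is the covering gadget of Lund and Yannakakis (1994); see also Feige (1998). To our knowledge, the optimal polynomial-time accuracy has not been determined before.

## 2. Problem Formulation and Notation

Logarithms are natural, and $\tau$ denotes transposition. The labels form the set $[m]=\{1,\dots,m\}$, and constants may depend on $m$. A *score* is a vector in $\Theta=\{\theta\in\mathbf R^m:\theta_m=0\}$, which we also view as $\mathbf R^m$ modulo constants. It gives label $c$ the probability

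$$p_c(\theta)=e^{\theta_c}\Big/\sum_{c'}e^{\theta_{c'}} .$$

We write $\mathbf p=(p_1,\dots,p_{m-1})^\tau$, which takes values in the simplex $\mathcal S=\{\mathbf p\ge0:\sum_cp_c\le1\}$. We also use the subadditive functions

$$\delta_c(\theta)=\max_{c'}\theta_{c'}-\theta_c,\qquad \operatorname{osc}(\theta)=\max_c\delta_c(\theta).$$

A *design* consists of distinct nonzero vectors $\mathbf a_1,\dots,\mathbf a_N$ spanning $\mathbf R^d$, together with counts $T_j\ge1$. The vector $\mathbf a_j$ is used in $T_j$ rounds, $T=\sum_jT_j$, and $\alpha_j=T_j/T$. Algorithms receive rational vectors, and counts written in binary. *Repeating* a design $R$ times replaces each $T_j$ by $RT_j$.

The weights are $W=(W_1,\dots,W_d)\in\Theta^d$, and a round with feature vector $\mathbf a$ has score $\mathbf a(W)=\sum_ia_iW_i$. Labels are independent given $W$, and the likelihood $P(y^T|W)$ is log-concave in $W$. For $E\subseteq\Theta^d$ put

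$$S(E)=\sum_{y^T}\sup_{W\in E}P(y^T|W),\qquad S(\emptyset)=0 .$$

Shtarkov's identity is

$$r^*=\min_Q\max_{y^T}\log\frac{\sup_WP(y^T|W)}{Q(y^T)}=\log S(\Theta^d).$$

Our lower bounds hold for the average minimax redundancy

$$\operatorname{Red}(A)=\min_Q\sup_{\|W\|_\infty\le A}\mathrm{KL}\big(P(\cdot|W)\,\|\,Q\big)\le r^*,\qquad 0<A\le\infty .$$

From Theorems 1 and 3 of Jacquet et al. (2021) we use only the following limit. If a fixed design is repeated $R\to\infty$ times, then

$$r^*-\frac D2\log\frac T{2\pi}\ \longrightarrow\ C_d=\log\int\sqrt{\det\tilde{\mathbf B}(W)}\,dW, \tag{2}$$

where $\tilde{\mathbf B}$ is the Fisher information per round.

Finally, a *basis* is a set $B\subseteq[N]$ that indexes a basis of $\mathbf R^d$. Let $\mathcal P$ be the convex hull of the indicator vectors of bases, and define

$$\Phi=\max_{\mu\in\mathcal P}\sum_{j=1}^N\mu_j\log\frac{T_j}{\mu_j}. \tag{3}$$

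Repeating the design $R$ times adds $d\log R$ to $\Phi$.

## 3. Main Results

We begin with what can be computed.

**Theorem 1** *Fix $m\ge2$. For every design,*

$$\frac{m-1}2\Phi-O(d)\ \le\ \operatorname{Red}(\infty)\ \le\ r^*\ \le\ \frac{m-1}2\Phi+\frac D2\log\frac Nd+O(d), \tag{4}$$

*with constants depending only on $m$. For rational designs, $\Phi$ can be computed within $O(1)$ in deterministic polynomial time.*

The next theorem shows that no efficient method can shorten this interval by a constant factor, unless $\mathrm P=\mathrm{NP}$.

**Theorem 2** *Fix $m\ge2$ and $0<\varepsilon<1/4$. There are constants $K,s_0$ with the following property. Given a 3-CNF formula $\mathcal F$ and $n=2^s$ with $s\ge s_0$, one can construct, in time polynomial in $|\mathcal F|$ and $n$, a design with*

$$\mathbf a_j\in\{0,1\}^d,\qquad \frac n2\le\frac Nd\le n,\qquad T_j\le\begin{cases}n^K&m=2,\\ n^{K\log n}&m\ge3.\end{cases}$$

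*For every $R\ge1$, this design repeated $R$ times satisfies*

$$r^*\ge\operatorname{Red}(Kn)\ge\frac{m-1}2\Phi+\Big(\frac12-\varepsilon\Big)D\log\frac Nd\qquad\text{if $\mathcal F$ is satisfiable,} \tag{5}$$

$$r^*\le\frac{m-1}2\Phi+\varepsilon D\log\frac Nd\qquad\text{if $\mathcal F$ is unsatisfiable.} \tag{6}$$

In particular, both ends of (4) are approached by binary designs, with no complexity assumption.

The idea is as follows, for $m=2$. Suppose one weight is observed through $n$ features whose scores differ by offsets. It contributes about $\frac12\log n$ to the regret when the offsets are close together, and about $\log n$ when they are spread out. We deliver the offsets through a network of switches. If the formula is satisfiable, large offsets can reach every output. Otherwise almost all outputs receive small offsets, however the switches are set.

**Corollary 3** *Fix $m\ge2$.*

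*(a) For rational designs, $r^*$ and $C_d$ can be computed in polynomial time with additive error $\frac D4\log(N/d)+O(d)$.*

*(b) For all constants $\varepsilon\in(0,1/4)$ and $C\ge0$, it is NP-hard to compute either quantity with additive error $(\frac14-\varepsilon)D\log(N/d)+Cd$, even for features in $\{0,1\}$. For $r^*$ this holds with $T=O(d)$, and also with $N^3\le T\le d^{O(1)}$.*

*(c) For $m=2$ there is $c>0$ such that it is NP-hard to approximate $r^*$ within a factor $1+c$, even for features in $\{0,1\}$ and $T\ge N^3$.*

By (c), once $d$ is allowed to grow, even the leading term of the regret is hard to compute inside the range $N=o(\sqrt T)$ of (1).

**Large $d$.** Jensen's inequality gives $\Phi\le d\log(T/d)$. Equality holds if no subspace of dimension $k$ contains the features of more than $kT/d$ rounds, because then $(d\alpha_j)_j\in\mathcal P$ by Edmonds (1970). For such designs, Theorem 1 confirms the suggested leading term $\frac D2\log(T/d)$ whenever $\log(eN/d)=o(\log(T/d))$.

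**Other notions of regret.** Theorem 2 applies to every quantity between $\operatorname{Red}(Kn)$ and $r^*$. The hardness therefore persists for average redundancy and for weights bounded by $O(N/d)$. The matching algorithm is claimed only for unrestricted weights.

## 4. Analysis

We first collect one tool for lower bounds and one for upper bounds. Each is used in the proofs of both theorems.

### 4.1. Two Lemmas

The first lemma is a standard consequence of the capacity bound on redundancy.

**Lemma 4** *Let $Z=Z(y^T)\in\mathbf R^D$ be a statistic, and let $\Xi\subset\mathbf R^D$ have finite positive volume. Suppose there are weights $W(\xi)$, continuous in $\xi\in\Xi$ and with $\|W(\xi)\|_\infty\le A$, under which $\mathbf E\|Z-\xi\|^2\le mD$. Then $\operatorname{Red}(A)\ge\log\operatorname{vol}(\Xi)-O(d)$.*

*Proof.* Let $\xi$ be uniform on $\Xi$. The redundancy is at least the mutual information $I(\xi;y^T)$. This is at least $\log\operatorname{vol}(\Xi)$ minus the differential entropy of $\xi-Z$, and that entropy is at most $\frac D2\log(2\pi em)$. ∎

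To find $W(\xi)$ we use the following fact. For spanning vectors $\mathbf a_j$, numbers $\lambda_j>0$ and fixed scores $o_j$,

$$W\mapsto\sum_j\lambda_j\mathbf a_j\,\mathbf p(\mathbf a_j(W)+o_j)^\tau\quad\text{has a continuous inverse on the interior of}\quad\sum_j\lambda_j\mathbf a_j\mathcal S^\tau . \tag{7}$$

Indeed, this map is the gradient of $\psi(W)=\sum_j\lambda_j\log\sum_c\exp\big((\mathbf a_j(W)+o_j)_c\big)$. The function $\psi$ has positive definite Hessian, and it differs by a bounded amount from the support function of the Minkowski sum in (7). So $\psi(W)-\langle\xi,W\rangle$ has a unique minimizer for each interior point $\xi$, and continuity follows from the inverse function theorem.

For $c\in[m]$, $I\subseteq[m]\setminus\{c\}$ and $t\in[0,\infty)^I$, define the convex set

$$F(c,I,t)=\{\theta:\ \theta_c=\max_{c'}\theta_{c'},\ \ \theta_c-\theta_i=t_i\text{ for }i\in I\}.$$

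A set of rounds is a *block* on $E$ with *spread* $\Delta$ if, for $W\in E$, their scores are $h(W)+o_r$. Here $h$ is a common linear map, the $o_r$ do not depend on $W$, and $\operatorname{osc}(o_r)\le\Delta$.

**Lemma 5** *Let $E$ be convex, and consider a block of $u$ rounds on $E$ with spread $\Delta$. Let $S'$ be the Shtarkov sum of the remaining rounds. Then*

$$S(E)\le S'(E)+\sum_c\sum_{I\ne\emptyset}\int S'\big(E\cap h^{-1}F(c,I,t)\big)\prod_{i\in I}\nu(t_i)\,dt, \tag{8}$$

*where $\nu(t)=c_m\sqrt u\,\min\{1,e^{(\Delta-t)/2}\}$ and $c_m\ge1$ depends only on $m$.*

The proof is in Appendix A. Note that $\int_0^\infty\nu=c_m\sqrt u\,(\Delta+2)$.

We will apply (8) to several disjoint blocks in turn. Each resulting term has a *pattern*, which lists its equations $h(W)_c-h(W)_i=t_i$. If the left sides are linearly dependent on the direction space of $E$, then the equations are solvable in $E$ only for a null set of $t$. Hence **only patterns with independent equations contribute**. When no rounds remain, the Shtarkov sum of a nonempty set is $1$.

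### 4.2. Proof of Theorem 1

**Lower bound.** By continuity, it suffices to treat $\mu$ in the relative interior of $\mathcal P$. The means of a finite exponential family fill the relative interior of the convex hull of its support. So there are $\lambda_j>0$ such that the law

$$P(B)\propto\det(\mathbf a_j:j\in B)^2\prod_{j\in B}\lambda_j^2$$

on bases has marginals $\mu_j$. By Cauchy–Binet, its normalizer is $\det\Sigma$, where $\Sigma=\sum_j\lambda_j^2\mathbf a_j\mathbf a_j^\tau$. An invertible linear change of features does not alter the model, so assume $\Sigma$ is the identity and put $\mathbf v_j=\lambda_j\mathbf a_j$. Then $P(B)=\det(\mathbf v_B)^2$, and differentiating $\log\det\Sigma$ in $\log\lambda_j^2$ gives $\mu_j=\|\mathbf v_j\|^2$.

Let $\mathbf k_j$ count the labels $1,\dots,m-1$ in the rounds of $\mathbf a_j$, and set $Z=\sum_jT_j^{-1/2}\mathbf v_j\mathbf k_j^\tau$. Its total variance is at most $\sum_j\|\mathbf v_j\|^2=d$. By (7), its mean ranges over the interior $\Xi$ of $\sum_j\sqrt{T_j}\,\mathbf v_j\mathcal S^\tau$.

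Since $\mathcal S\supseteq[0,1/(m-1)]^{m-1}$, the closure of $\Xi$ contains a product of $m-1$ copies of the zonotope $\sum_j[0,\sqrt{T_j}\mathbf v_j]$, each scaled by $1/(m-1)$. That zonotope has volume

$$\sum_B|\det\mathbf v_B|\prod_{j\in B}\sqrt{T_j}\ \ge\ \sum_BP(B)\prod_{j\in B}\sqrt{\frac{T_j}{\mu_j}}\ \ge\ \exp\Big(\frac12\sum_j\mu_j\log\frac{T_j}{\mu_j}\Big),$$

by the inequalities of Hadamard and Jensen. Lemma 4 gives the lower bound.

**Upper bound.** Treat the rounds of each $\mathbf a_j$ as a block of spread $0$, and let $r_j$ be the number of its equations in a pattern. Independence implies

$$\sum_{j\in J}r_j\le(m-1)\operatorname{rank}\{\mathbf a_j:j\in J\}\qquad\text{for all }J\subseteq[N]. \tag{9}$$

There are at most $\binom{N+D}D\le(2eN/d)^D$ such vectors $\mathbf r$. Each equation in a block is specified by two labels. Lemma 5 and Cauchy–Schwarz therefore give

$$e^{r^*}\le\sum_{\mathbf r}\prod_j\big(2c_mm^2\sqrt{T_j}\big)^{r_j}\le e^{O(d)}(N/d)^{D/2}\sqrt Y,\qquad Y=\sum_{\mathbf r}\prod_jT_j^{r_j}.$$

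Draw $\mathbf r$ with probability $Y^{-1}\prod_jT_j^{r_j}$, and let $\bar r_j\le m-1$ be its means. Comparison with the geometric law bounds the entropy of $r_j$ by $\bar r_j\log(1/\bar r_j)+m\bar r_j$. By subadditivity of entropy,

$$\log Y\le\sum_j\bar r_j\log\frac{T_j}{\bar r_j}+mD .$$

By (9) and the description of matroid polytopes in Edmonds (1970), $\bar{\mathbf r}/(m-1)$ lies coordinatewise below a point of $\mathcal P$. The function $x\log(T_j/x)+x$ increases on $[0,1]$. Hence $\log Y\le(m-1)(\Phi+d)+mD$, which proves (4).

**Computation.** Replacing the denominator $\mu_j$ in (3) by $\mu_j+1/N$ changes the objective by at most $1$. The new objective is concave, with Hessian of norm at most $2N$. The polytope $\mathcal P$ has squared diameter at most $2d$, and the greedy algorithm optimizes linear functions over it. The method of Frank and Wolfe (1956) thus reaches additive error $1$ in $O(Nd)$ steps. ∎

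### 4.3. Construction of the Hard Design

A *network* with parameters $q,\beta,L$, where $\beta\ge2$, has layers $\mathcal V_1,\dots,\mathcal V_{L+1}$ with $|\mathcal V_{k+1}|=\beta|\mathcal V_k|$. Nodes of the last layer are *terminals*. Every $v\in\mathcal V_{k+1}$ has a nonempty set $\Gamma(v)\subseteq\mathcal V_k\times[q]$, and the nodes occurring in $\Gamma(v)$ are its parents. Each node has at most two parents and at most $2\beta$ children.

A *routing* $\sigma$ chooses $\sigma(u)\in[q]$ for each nonterminal node $u$. All nodes of $\mathcal V_1$ are *reached*. A later node $v$ is reached if $(u,\sigma(u))\in\Gamma(v)$ for some reached $u$.

**Lemma 6** *For every $\eta>0$ there are constants $q,\beta,L$ and a polynomial-time map from 3-CNF formulas to networks with the following properties. If the formula is satisfiable, then for some routing every $\Gamma(v)$ contains exactly one pair $(u,\sigma(u))$. If it is unsatisfiable, every routing reaches at most an $\eta$ fraction of the terminals.*

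The proof is in Appendix B. Apply it with $\eta=\varepsilon/m$, and put

$$H=(2\beta)^L,\qquad\gamma=\Big\lceil\frac{q+3}\varepsilon\Big\rceil,\qquad\zeta=\begin{cases}1&m=2,\\ s&m\ge3,\end{cases}\qquad\rho=n^{m\gamma H\zeta}.$$

At most $H$ paths lead from any node to terminals. From now on, implied constants depend on $m$ and $\varepsilon$, but not on $\mathcal F$, $s$ or $R$.

Take $s$ disjoint copies of the network, and write $v^1,\dots,v^s$ for the copies of a node $v$. We describe each feature vector in $\{0,1\}^d$ by the sum of weights that it selects. The counts below already include the repetition factor $R$.

**Control features.** Each nonterminal node $v$ of each copy has weights $w_{v,0},\dots,w_{v,q}$. A first-layer node has one more weight, $\ell_v$. For the other nodes, $\ell_v$ abbreviates $\sum_{(u,a)\in\Gamma(v)}w_{u,a}$. A nonterminal node has the features

$$h_{v,-}=\ell_v+w_{v,0},\qquad h_{v,0}=\sum_{a=0}^qw_{v,a},\qquad h_{v,a}=w_{v,a}\quad(a\in[q]).$$

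A first-layer node $v^i$ also has the feature $h_{v^i,+}=\ell_{v^i}+\sum_{i'<i}w_{v^{i'},0}$. These definitions give

$$w_{v,a}=\ell_v-h_{v,-}+h_{v,0}-\sum_{a'\in[q]\setminus\{a\}}h_{v,a'}\qquad(a\in[q]), \tag{10}$$

$$\ell_{v^i}-\sum_{i'<i}\ell_{v^{i'}}=h_{v^i,+}-\sum_{i'<i}h_{v^{i'},-}\qquad(v\in\mathcal V_1). \tag{11}$$

At a node in layer $k$, the weights $w_{v,1},\dots,w_{v,q}$ and the features $h_{v,0},\dots,h_{v,q}$ have *level* $2k$. Its other weights and features have level $2k-1$. A feature of level $l$ involves only weights of level at most $l$, and it is used in

$$T_h=R\rho^{2(2L+1-l)} \tag{12}$$

rounds. Let $d_l$ be the number of weights of level at most $l$.

Given a routing $\sigma$, used in all copies, let $\mathcal B_\sigma$ consist of all control features except the $h_{v,\sigma(v)}$. It has exactly $d_l$ features of level at most $l$. By (10) and (11), its values determine all control weights, so it is a basis of the control coordinates.

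**Probes.** For each terminal $v$ of the original network, create $\gamma s$ *probes*. A probe $g$ has a new weight $z_g$ and the $n$ features

$$z_g+\sum_{i=1}^sb_i\ell_{v^i},\qquad b\in\{0,1\}^s,$$

each used in $R$ rounds. Let $M=\gamma s|\mathcal V_{L+1}|$ be the number of probes.

All these features are distinct binary vectors, and they span a space of dimension $d=M+d_{2L}$. There are fewer nonterminal nodes than terminals, so $d_{2L}\le\varepsilon M$. There are at most $2d_{2L}$ control features. It follows that $M\ge(1-\varepsilon)d$ and $n/2\le N/d\le n$. For $R=1$ the counts are at most $\rho^{4L}$, as required.

Define

$$\Psi=\frac d2\log R+\sum_{l=1}^{2L}d_l\log\rho+\frac M2\log n .$$

We claim that

$$2\Psi\le\Phi\le2\Psi+2d. \tag{13}$$

For the left inequality, take $\mu=1$ on $\mathcal B_\sigma$, $\mu=1/n$ on probe features, and $\mu=0$ elsewhere.

For the right inequality, bound $\mu\log(1/\mu)$ by $1$ on control features and by $\mu\log n+1/n$ on probe features. The constant terms total at most $2d$, and the remaining linear function is maximized at a basis. Suppose this basis has $d_l-e_l$ control features of level at most $l$, where $e_l\ge0$. It then has $M+e_{2L}$ probe features, and its value is $2\Psi-2\sum_le_l\log\rho+e_{2L}\log n\le2\Psi$.

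### 4.4. The Satisfiable Case

Let $\sigma$ be the routing given by Lemma 6, and put $\theta^\circ=4(m-1,m-2,\dots,0)$. Let the scores of the features in $\mathcal B_\sigma$ range independently over cubes of radius $\kappa$. The cubes are centered at $\theta^\circ$ for the $h_{v,+}$, and at $0$ for the others.

From a terminal $v$, the unique chosen pairs lead back to a single node $u\in\mathcal V_1$, the same in every copy. By (10), $\ell_{v^i}=\ell_{u^i}+O(\kappa)$. By (11),

$$\ell_{v^i}-\sum_{i'<i}\ell_{v^{i'}}=\theta^\circ+O(s\kappa).$$

Take $\kappa$ to be a small constant times $1/s$, so that the error has maximum norm at most $1$. All control weights are then $O(n)$. For $c<c'$, each number $(\ell_{v^i})_c-(\ell_{v^i})_{c'}$ exceeds the sum of its predecessors by at least $2$. Therefore the $n$ values of $\theta_c-\theta_{c'}$ within any probe are at least $2$ apart.

We now apply Lemma 4. The statistic $Z$ consists of the counts of labels $1,\dots,m-1$ for each $h\in\mathcal B_\sigma$, divided by $\sqrt{T_h}$, and the corresponding total counts for each probe, divided by $\sqrt R$.

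A control coordinate of $Z$ has variance at most $1$. For a probe, use $p_cp_{c'}\le\chi(\theta_c-\theta_{c'})$, where $\chi(x)=e^x/(1+e^x)^2$. The function $\chi$ is unimodal with maximum $1/4$ and integral $1$, so its sum over a $2$-separated set is at most $2\cdot\frac14+\frac12=1$. Each probe coordinate thus has variance at most $m-1$.

The mean of the part of $Z$ belonging to $h$ ranges over a set of volume $\Omega\big((\kappa\sqrt{T_h})^{m-1}\big)$, because the Jacobian $\prod_cp_c$ of $\mathbf p$ is bounded below on our cubes.

Let $\mathcal S'\subset\mathcal S$ be the set on which all $m$ probabilities are at least $1/(2m)$. Whatever the control weights are, (7) lets us choose $z_g$ so that the mean for probe $g$ is any point of $n\sqrt R\,\mathcal S'$. Every label then has probability at least $1/(2m)$ at some feature of the probe, which forces $\|z_g\|_\infty=O(n)$.

Take for $\Xi$ the product of these ranges. Using (12), Lemma 4 gives, for a suitable constant $K$,

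$$\operatorname{Red}(Kn)\ge(m-1)\Big(\Psi+\frac M2\log n\Big)-O(d\log s). \tag{14}$$

### 4.5. The Unsatisfiable Case

Apply Lemma 5 to every control feature, with spread $0$. Each time, also split the first term of (8) into $m$ terms according to which label has the largest score. A pattern then assigns a pair $(c_h,I_h)$, with $I_h$ possibly empty, to every control feature. There are $e^{O(d)}$ patterns, and

$$e^{r^*}\le\sum_{\text{independent patterns}}\int S_{\rm probe}(E)\prod_h\prod_{i\in I_h}c_m\sqrt{T_h}\,e^{-t_{h,i}/2}\,dt. \tag{15}$$

Here $S_{\rm probe}$ is the Shtarkov sum of the probe rounds, and $E=\{W:h(W)\in F(c_h,I_h,t_h)\text{ for all }h\}$.

Fix an independent pattern and a value of $t$ with $E\neq\emptyset$. Write the number of equations of level at most $l$ as $(m-1)d_l-f_l$. Thus $f_l$ is the dimension of the homogeneous solution space of these equations in the weights of level at most $l$. Put $f=f_{2L}$ and $\bar f=\sum_lf_l$.

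**Lemma 7** *There is a set of terminals in the $s$ copies, called quiet, that omits at most $\varepsilon s|\mathcal V_{L+1}|+H\zeta\bar f$ terminals and has the following properties. For each quiet $v$, the score $\ell_v$ is constant on $E$, and*

$$\sum_{v\text{ quiet}}\operatorname{osc}(\ell_v)\le2H\|t\|_1 .$$

*Proof.* Let $O_h=[m]\setminus(I_h\cup\{c_h\})$, and set $t_{h,c_h}=0$. For $c\notin O_h$ we have $\delta_c(h)=t_{h,c}$ on $E$. Abbreviate $O_{h_{v,a}}$ to $O_{v,a}$.

Call a nonterminal node $v$ *faulty* if $O_{v,-}\ne\emptyset$, if two of the sets $O_{v,0},\dots,O_{v,q}$ intersect, or if these sets cover $[m]$. When $m\ge3$, also call all $s$ copies of $v\in\mathcal V_1$ faulty if some $O_{v^i,+}$ or $O_{v^i,-}$ is nonempty.

*There are at most $\zeta\bar f$ faulty nodes.* We count level by level.

- The features of level $1$ form a basis of that level, so $f_1$ is the sum of their $|O_h|$. This level accounts for at most $\zeta f_1$ faulty nodes.
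- At a later odd level, $O_{v,-}\neq\emptyset$ gives a nonzero homogeneous solution supported on $w_{v,0}$.
- At an even level, an intersection or a cover gives scores $\theta^0,\dots,\theta^q$, not all zero, with sum zero and with $\theta^a$ constant outside $O_{v,a}$. For an intersection, use plus and minus the indicator of a common label. For a partition of $[m]$, use the indicators of the parts, modulo constants. Then $w_{v,a}=\theta^a$, $a\in[q]$, is a nonzero homogeneous solution.

Solutions belonging to different nodes have disjoint supports. So each level $l\ge2$ accounts for at most $f_l$ faulty nodes.

*Each label defines a routing.* At a nonfaulty node $u$, set $\sigma_c(u)=a$ if $c\in O_{u,a}$ with $a\in[q]$. Define $\sigma_c$ arbitrarily in all other cases. For $m=2$, at most one of the sets $O_{u,a}$ is nonempty at a nonfaulty node, and we choose $\sigma_1=\sigma_2$.

Call a terminal *quiet* if it has no faulty ancestor and none of the $\sigma_c$ reaches it. Lemma 6, with $m\eta=\varepsilon$, gives the stated bound on the number of other terminals.

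*Quiet scores are small.* For a nonfaulty node $u$, let $t_u$ be the sum of all $t_{h,i}$ over $h_{u,-},h_{u,0},\dots,h_{u,q}$. Choose a label $c^*$ outside all the sets $O_{u,a}$.

Let $a\in[q]$. If $c\notin O_{u,a}$, then $\delta_c(w_{u,a})=t_{h_{u,a},c}$. If $c\in O_{u,a}$, then the difference between coordinates $c^*$ and $c$ is fixed for every feature on the right of (10). Since $(\ell_u)_{c^*}-(\ell_u)_c\le\delta_c(\ell_u)$,

$$\delta_c(w_{u,a})=\delta_{c^*}(w_{u,a})+(w_{u,a})_{c^*}-(w_{u,a})_c\le\delta_c(\ell_u)+t_u .$$

Consequently, a node $v$ without faulty parents satisfies

$$\delta_c(\ell_v)\le\sum_{u\text{ parent of }v}\Big(2t_u+\mathbf 1\{(u,\sigma_c(u))\in\Gamma(v)\}\,\delta_c(\ell_u)\Big).$$

If $\sigma_c$ does not reach $v$, the indicator is nonzero only for parents that it does not reach. Iterating from a quiet terminal therefore never leaves a term $\delta_c(\ell_u)$ in the first layer. We get $\operatorname{osc}(\ell_v)\le2\sum_u\operatorname{paths}(u,v)\,t_u$, and summing over $v$ gives the claimed bound.

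*Quiet scores are constant.* Let $m\ge3$. By (11), $\ell_u$ is constant on $E$ at a nonfaulty first-layer node. At any nonfaulty node, each difference $(w_{u,a})_{c^*}-(w_{u,a})_c$ is either fixed by $t$, or determined by $t$ and $\ell_u$ through (10). So constancy passes to every node without faulty ancestors.

Let $m=2$. At a nonfaulty node, $w_{u,a}$ is constant for $a\in[q]\setminus\{\sigma_1(u)\}$, while $w_{u,\sigma_1(u)}$ is either constant or $\ell_u$ plus a constant. By induction, $\ell_v$ is constant at every unreached node without faulty ancestors. ∎

Suppose probe $g$ has $j_g$ inputs $\ell_{v^i}$ that are not quiet, and let $\Delta_g$ be the sum of the oscillations of its quiet inputs. By Lemma 7,

$$\sum_gj_g\le s(\varepsilon M+\gamma H\zeta\bar f),\qquad\sum_g\Delta_g\le2\gamma sH\|t\|_1. \tag{16}$$

Grouping the features of $g$ by the bits of its nonquiet inputs gives $2^{j_g}$ blocks on $E$, each with $Rn2^{-j_g}$ rounds and spread $\Delta_g$. Alternatively, we may use $n$ blocks of $R$ rounds and spread $0$. Choose the decomposition that attains the minimum in

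$$\Lambda_g=c_mm^2\sqrt R\,\min\big\{(\Delta_g+2)\sqrt{n2^{j_g}},\ 2n\big\}\ge1,$$

and apply Lemma 5 to all probe blocks. An equation is specified by a block and two labels. So the patterns with $r_g$ equations in probe $g$ have total mass at most $\Lambda_g^{r_g}$.

The control weights have at most $f$ degrees of freedom on $E$. By independence, any $k$ probes together carry at most $(m-1)k+f$ equations. Hence $\sum_g(r_g-m+1)_+\le f$, and there are $e^{O(d)}$ possible vectors $(r_g)$. It follows that

$$S_{\rm probe}(E)\le e^{O(d)}(n\sqrt R)^f\prod_g\Lambda_g^{m-1}.$$

Use $\Delta+2\le Ae^{\Delta/A}$ with $A=8m\gamma sH$, together with (16). Our choice of $\rho$ gives $n^{f+(m-1)\gamma H\zeta\bar f/2}\le\rho^{\bar f}$. Therefore

$$S_{\rm probe}(E)\le e^{O(d\log s)}\,e^{\|t\|_1/4}\,\rho^{\bar f}\,R^{((m-1)M+f)/2}\,n^{(1+\varepsilon)(m-1)M/2}. \tag{17}$$

On the other hand, by (12),

$$\prod_hT_h^{|I_h|/2}=R^{((m-1)d_{2L}-f)/2}\,\rho^{(m-1)\sum_ld_l-\bar f}. \tag{18}$$

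Insert (17) and (18) into (15). The terms in $f$ and $\bar f$ cancel, and each remaining integral is $\int_0^\infty e^{-t/4}dt=4$. Thus

$$r^*\le(m-1)\Big(\Psi+\frac\varepsilon2M\log n\Big)+O(d\log s). \tag{19}$$

### 4.6. Finishing the Proofs

We have $(1-\varepsilon)d\le M\le d$ and $\log(N/d)=s\log2+O(1)$. Once $s_0$ is large enough, (13) and (14) imply (5), while (13) and (19) imply (6). This proves Theorem 2.

For Corollary 3(a), output $\frac{m-1}2\Phi+\frac D4\log(N/d)$ as the estimate of $r^*$.

For (b), apply Theorem 2 with $\varepsilon/2$ and a large constant $n$. The two thresholds are computable within $O(1)$. They differ by $(\frac12-\varepsilon)D\log(N/d)$, which exceeds twice the permitted error by more than this $O(1)$. Taking $R=1$ gives $T=O(d)$, and taking $R=N^2$ gives $N^3\le T=O(d^3)$.

The bounds (4)–(6) hold for every $R$. By (2), as $R\to\infty$,

$$r^*-\frac{m-1}2\Phi\ \longrightarrow\ C_d-\frac D2\log2\pi-\frac{m-1}2\max_{\mu\in\mathcal P}\sum_j\mu_j\log\frac{\alpha_j}{\mu_j}.$$

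This transfers (a) and (b) to $C_d$.

For (c), take $\varepsilon=1/8$, let $n$ be the least admissible power of two with $n\ge|\mathcal F|$, and put $R=N^2$. Then $T\le n^{O(1)}$, so both thresholds are $O(d\log n)$. They differ by $\Omega(d\log n)$, so their ratio is bounded away from $1$. ∎

## Appendix A: Proof of Lemma 5

Inequality (8) is a likelihood version of the deletion–restriction recursion for the regions of a hyperplane arrangement (Zaslavsky, 1975).

For a family of densities $f_\theta$, write $\mathsf S(\mathcal K)=\int\sup_{\theta\in\mathcal K}f_\theta(x)\,dx$. If $G\ge0$ is log-concave on a convex set and $h$ is linear, then

$$\int\sup_WG(W)f_{h(W)}(x)\,dx\le\int_0^\infty\mathsf S\big(h(\{G>\lambda\})\big)\,d\lambda, \tag{20}$$

and the sets $h(\{G>\lambda\})$ are convex. This follows from $G=\int_0^\infty\mathbf 1\{G>\lambda\}\,d\lambda$.

**Products of one-parameter families.** Let $f^1_t,\dots,f^k_t$ be densities that are smooth and log-concave in the scalar $t$, with Fisher information at most $\omega(t)^2$. For the product family and a nonempty convex set $\mathcal K\subseteq\mathbf R^k$, we claim that

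$$\mathsf S(\mathcal K)\le1+\sum_{\emptyset\ne I\subseteq[k]}\int_{\mathcal K_I}\prod_{i\in I}\omega(t_i)\,dt, \tag{21}$$

where $\mathcal K_I$ is the projection onto the coordinates in $I$.

For $k=1$, pick $t_0\in\mathcal K$. Then $\sup_{\mathcal K}f_t\le f_{t_0}+\int_{\mathcal K}|\partial_tf_t|\,dt$, and $\int|\partial_tf_t|\,dx\le\omega(t)$ by Cauchy–Schwarz.

For $k>1$, fix $x_1,\dots,x_{k-1}$ and let $G(t)=\prod_{i<k}f^i_{t_i}(x_i)$ on $\mathcal K$. By (20) and the case $k=1$, the integral over $x_k$ is at most

$$\sup_{\mathcal K}G+\int\omega(b)\sup_{\mathcal K\cap\{t_k=b\}}G\ db .$$

Integrate over the other $x_i$, and apply the induction hypothesis to the projection of $\mathcal K$ and to its slices. This gives (21).

**One block with a known largest score.** Let $\mathsf S$ now refer to the labels of the block, with parameter $\theta=h(W)$. Suppose $\mathcal K$ is nonempty and convex, and $\theta_c$ is maximal throughout $\mathcal K$. Use the coordinates $t_i=\theta_c-\theta_i\ge0$ for $i\ne c$.

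In round $r$, draw independent exponential variables: $X_{r,c}$ with rate $1$, and $X_{r,i}$ with rate $\lambda_{r,i}=\exp(-t_i+o_{r,i}-o_{r,c})$. The index of the smallest one has the law of the label. It is a function of $X_{r,c}$ and the censored values $\min\{X_{r,i},X_{r,c}\}$. Passing to a function of the data cannot increase $\mathsf S$, so it suffices to bound $\mathsf S$ for these observations.

Condition on $(X_{r,c})_r$, whose law does not depend on $t$. The observations for different $i$ are then independent. A censored value $x$ has density $\lambda_{r,i}^{\mathbf 1\{x<X_{r,c}\}}e^{-\lambda_{r,i}x}$, which is log-concave in $t_i$. The Fisher information for $t_i$ is

$$\sum_r\big(1-e^{-\lambda_{r,i}X_{r,c}}\big)\le u(1+\bar X)\min\{1,e^{\Delta-t_i}\},\qquad\bar X=\frac1u\sum_rX_{r,c}.$$

Apply (21) and average over the conditioning. By Jensen's inequality, $\mathbf E(1+\bar X)^{|I|/2}\le\mathbf E(1+X_{1,c})^m=:c_m$. Hence

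$$\mathsf S(\mathcal K)\le1+\sum_{I\ne\emptyset}\int\mathbf 1\{\mathcal K\cap F(c,I,t)\ne\emptyset\}\prod_{i\in I}\nu(t_i)\,dt. \tag{22}$$

**One block in general.** Cover a nonempty convex set $\mathcal K$ by the $m$ relatively closed pieces on which a given score is maximal. Since $\mathcal K$ is connected, the nonempty pieces can be ordered so that each meets the union of its predecessors. For intersecting sets we have $\mathsf S(\mathcal A\cup\mathcal A')\le\mathsf S(\mathcal A)+\mathsf S(\mathcal A')-1$, because both suprema dominate the density at a common point. Therefore (22) holds for $\mathcal K$ with an additional sum over $c$, and still with a single leading $1$.

Finally, fix the labels outside the block, and let $G$ be their likelihood on $E$. Insert the bound just obtained into (20), and use

$$\int_0^\infty\mathbf 1\{h(\{G>\lambda\})\cap F\ne\emptyset\}\,d\lambda=\sup_{E\cap h^{-1}F}G$$

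for $F=\Theta$ and for $F=F(c,I,t)$. Summing over the outside labels gives (8). ∎

## Appendix B: Proof of Lemma 6

We use the standard hardness of Label Cover. It follows from the PCP theorem (Arora et al., 1998) and parallel repetition (Raz, 1998), applied to the regular formulas of Feige (1998, Section 2).

*For every $\delta>0$ there are constants $q,q',D_U,D_V$ and a polynomial-time map from 3-CNF formulas to biregular bipartite graphs on $U\cup V$, with degrees $D_U,D_V$ and a surjection $\phi_e:[q]\to[q']$ on each edge. Assignments $\sigma:U\to[q]$ and $\sigma':V\to[q']$ satisfy $e=(u,v)$ if $\phi_e(\sigma(u))=\sigma'(v)$. If the formula is satisfiable, some assignments satisfy all edges. Otherwise, all assignments satisfy at most a $\delta$ fraction.*

Assume $\eta\le1$, and take $\delta=\eta^2/4$, $\beta=D_UD_V2^{q'}$, $L=\lceil6/\eta^2\rceil$ and $\mathcal V_1=U$. Given $\mathcal V_k$, divide it arbitrarily into copies of $U$. For each copy, create a node of $\mathcal V_{k+1}$ for every triple $(e,e',z)$, where $e=(u,v)$ and $e'=(u',v)$ share their endpoint in $V$, and $z\in\{0,1\}^{q'}$. Give this node the set

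$$\Gamma=\{(u,a):z_{\phi_e(a)}=1\}\cup\{(u',a):z_{\phi_{e'}(a)}=0\}.$$

This set is nonempty by surjectivity. Each copy creates $\beta|U|$ nodes, and each node has at most $2\beta$ children.

If the formula is satisfiable, use a satisfying $\sigma$ in every copy. The two projections always agree, so each $\Gamma$ contains exactly one chosen pair.

Now let the formula be unsatisfiable, and fix any routing $\sigma$. Consider a copy of $U$ in which a fraction $x$ of the nodes is reached, and choose $(e,e',z)$ uniformly. Each of the two parts of $\Gamma$ passes the signal with probability $x/2$.

Given $v$, the edges $e,e'$ are independent, so both $u$ and $u'$ are reached with probability at least $x^2$. The projections $\phi_e(\sigma(u))$ and $\phi_{e'}(\sigma(u'))$ agree with probability at most $\delta$. Otherwise, assigning to each $v$ its most frequent projection would satisfy more than a $\delta$ fraction of the edges. Both parts therefore pass the signal with probability at least $(x^2-\delta)/4$, and the new node is reached with probability at most

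$$\vartheta(x)=x-\frac{x^2-\delta}4 .$$

By concavity, the reached fractions of whole layers satisfy $x_{k+1}\le\vartheta(x_k)$. The function $\vartheta$ increases on $[0,1]$ and $\vartheta(\eta)\le\eta$, so a fraction at most $\eta$ stays at most $\eta$. A fraction above $\eta$ drops by at least $3\eta^2/16$ at the next layer. Hence $x_{L+1}\le\eta$. ∎
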